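# Nonnegative U-Statistics for Integrated Squared Density Derivatives

Claude

*Autonomous unpublished manuscript*

AMS subject classification: primary 62G05, secondary 62G20, 62C20.

Key words and phrases: Chebyshev polynomials, diagonal terms, integrated squared derivative, minimax lower bounds, nonnegative estimation, U-statistics.

**Abstract:** Deleting the diagonal from a kernel estimator of the integrated squared $m$-th derivative of a density speeds convergence, but can produce negative estimates. We find the minimax rate among U-statistics of any fixed degree $D\ge2$ that are nonnegative on every sample, for bounded densities in a Sobolev ball of order $p>m$ on $\mathbb R^d$. The root-$n$ rate is attainable if and only if $p\ge 2m+d/2$ when $m\ge1$, and if and only if $p\ge\max\{d/4,\,d^2/(2d+8)\}$ when $m=0$. Without the sign constraint the threshold is $2m+d/4$. For $m\ge1$ and $p<2m+d/2$ we also obtain the exact minimax constant when $D$ is two or a multiple of four. For $m\ge1$ and $d\le4m$ the rate is found for every degree up to $n$.

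## 1. Introduction

The integral of a squared density derivative is positive, and its use in bandwidth selection requires taking a root of its estimate. Substituting a kernel estimator for the density gives an estimate of the right sign. Hall and Marron (1987) observed that the diagonal terms of the resulting double sum contribute only bias, and removed them. This gives up the guarantee of nonnegativity. We ask how much of the improvement can be kept by any U-statistic that retains the guarantee.

Without a sign constraint the optimal rates are known, and are attained in degree two; see Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Giné and Nickl (2008). Jones and Sheather (1991) argued for restoring the diagonal, which can offset the smoothing bias. Particular estimators that keep it were analysed by Goldstein and Messer (1992) and Cattaneo and Jansson (2022). Nonnegative quadratic estimation is a classical topic for variance components (LaMotte, 1973; Hartung, 1981), and Cai and Low (2005) gave lower bounds for unconstrained quadratic rules in Gaussian noise. We know of no earlier lower bound that exploits nonnegativity in the present problem, even in degree two.

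Section 2 introduces two nonnegative estimators. One deletes only part of the diagonal, and the other replaces it by a Chebyshev polynomial in a second double sum. Section 3 shows that they are optimal. It turns out that no fixed degree gives a better rate than degree two. For the integrated squared density itself, nonnegativity costs nothing in rate up to dimension four, and a new smoothness threshold appears from dimension five onwards. Section 4 discusses the results, and the appendix contains the proofs.

## 2. The Estimators

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. For a function $f$ with Fourier transform $\varphi$, put
$$\theta_s(f)=(2\pi)^{-d}\int|\xi|^{2s}|\varphi(\xi)|^2d\xi .$$
The target is $\theta_m=\theta_m(f)$ for an integer $m\ge0$. When $d=1$ this is $\int (f^{(m)})^2$. Fix $p>m$ and $M>0$, and let $\mathcal F$ be the convex set of densities with $\|f\|_\infty\le M$ and $\theta_p(f)\le M$. On $\mathcal F$ we have $\theta_s\le2M$ for $0\le s\le p$.

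For $2\le D\le n$, let $\mathcal U_D$ consist of the statistics
$$T=\binom nD^{-1}\sum_{i_1<\dots<i_D}H(X_{i_1},\dots,X_{i_D})$$
that are nonnegative on every sample. The kernel $H$ is symmetric, and square integrable under each $f\in\mathcal F$. It may depend on $n$, $p$ and $M$, and may take negative values. Any nonnegative sum of square integrable functions of at most $D$ observations can be symmetrized into a member of $\mathcal U_D$ without increasing its risk. Thus the lower bounds below cover plug-in estimators built from arbitrary linear smoothers, with or without sample splitting.

For a bounded, even, integrable weight $w$, put $K_w(x)=(2\pi)^{-d}\int w(\xi)\cos(\xi\cdot x)\,d\xi$ and
$$U(w)=\frac1{n(n-1)}\sum_{i\ne j}K_w(X_i-X_j),\qquad V(w)=U(w)+\frac{K_w(0)}{n-1}.$$
The estimators of Hall and Marron have the form $U(w)$, and $V(w)$ restores the diagonal. If $K_w\ge0$ then $U(w)\ge0$. If $w\ge0$ then $V(w)\ge0$, being a weighted integral of the squared modulus of the empirical characteristic function.

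For $m=0$ we use both facts. With $w_G(\xi)=\exp(-h^2|\xi|^2)$, define
$$T_0=U(w_G)+V\big((1-w_G)1_{\{|\xi|\le a\}}\big)\in\mathcal U_2. \tag{2.1}$$
The first term has a positive kernel and no diagonal. The second corrects its bias at low frequencies, and has only a small diagonal.

For $m\ge1$, let $P_r$ be the Chebyshev polynomial with $P_r(\cos x)=\cos rx$, and define
$$v_s(a)=\frac1{(2\pi)^dn}\int_{|\xi|\le a}|\xi|^{2s}d\xi,\qquad 
\eta_n(r)=\max_{a>0}\frac{v_m(a)}{P_r\{1+2v_p(a)/M\}}. \tag{2.2}$$
It is shown in the appendix that, uniformly in $r\ge1$,
$$\eta_n(r)\asymp n^{-1}(n/r^2)^{\kappa},\qquad \kappa=\frac{2m+d}{2p+d}. \tag{2.3}$$
Let $a$ be the maximizer in (2.2), and put $A=Ma^{-2(p-m)}$, $b=n^{2/(4p+d)}$ and
$$w_0=|\xi|^{2m}1_{\{|\xi|\le b\}},\qquad w_1=|\xi|^{2m}\big(1-|\xi/a|^{2(p-m)}\big)_+,\qquad S=U(w_0-w_1).$$
Our estimator is
$$T_r=U(w_0)+\eta_n(r)\,P_r(1-2S/A)+\frac{K_{w_1}(0)}{n(n-1)}. \tag{2.4}$$
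We shall see that $T_1=V(w_1)$, and that $T_r\ge V(w_1)$ when $r$ is even. In both cases $T_r\in\mathcal U_{2r}$.

## 3. Rates of Convergence

Write
$$R_n(D)=\inf_{T\in\mathcal U_D}\sup_{f\in\mathcal F}\{E_f(T-\theta_m)^2\}^{1/2}.$$
The corresponding infimum over all estimators is of order
$$\rho_n=n^{-1/2}+n^{-4(p-m)/(4p+d)}.$$
The cost of nonnegativity is described by the exponent
$$\gamma=\frac{2(p-m)}{2p+d}\quad(m\ge1),\qquad \gamma=1-\frac{d(d+2)}{(d+4)(2p+d)}\quad(m=0).$$
By a *neighbourhood* we mean a set $(1-\epsilon)f_*+\epsilon\mathcal F$, with $f_*\in\mathcal F$ and $0<\epsilon\le1$ fixed. The class $\mathcal F$ is itself a neighbourhood. Throughout, $n\to\infty$, $r=\lfloor D/2\rfloor$, and $D$ may depend on $n$ unless it is said to be fixed.

**Lemma 3.1:**

(a) *If $m\ge1$, then $R_n(D)=O\{\rho_n+\eta_n(r)\}$. If also $\eta_n(r)/\rho_n\to\infty$ and $r$ is one or even, the maximal root mean squared error of $T_r$ is at most $\{1+o(1)\}\eta_n(r)$.*

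(b) *If $m\ge1$ and $D=o(n^{\min(m,d)/(2m+d)})$, then*
$$\inf_{T\in\mathcal U_D}\sup_{f\in\mathcal F}|E_fT-\theta_m|\ge\{1-o(1)\}\eta_n(r).$$

(c) *If $m=0$, then for suitable $a$ and $h$ the maximal root mean squared error of $T_0$ is $O(\rho_n+n^{-\gamma})$.*

(d) *If $m=0$, $D$ is fixed and $\mathcal G$ is a neighbourhood, there is a $c>0$ such that, for large $n$,*
$$\inf_{T\in\mathcal U_D}\sup_{f\in\mathcal G}\{E_f(T-\theta_0)^2\}^{1/2}\ge cn^{-\gamma}.$$

For fixed degree the lemma determines the rate in all cases.

**Theorem 3.2:** *Let $D\ge2$ be fixed.*

(a) *$R_n(D)\asymp\rho_n+n^{-\gamma}$. In particular, $R_n(D)=O(n^{-1/2})$ if and only if*
$$p\ge2m+\frac d2\quad(m\ge1),\qquad p\ge\max\Big\{\frac d4,\ \frac{d^2}{2d+8}\Big\}\quad(m=0).$$

(b) *The lower bound of order $n^{-\gamma}$ remains valid when the supremum is restricted to any neighbourhood.*

When $m\ge1$ we can also give the dependence on the degree, and the constant.

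**Theorem 3.3:** *Let $m\ge1$ and $2\le D\le n$. Assume that $d\le4m$ or that $D=o(n^{m/(2m+d)})$.*

(a) *$R_n(D)\asymp\rho_n+n^{-1}(n/D^2)^{(2m+d)/(2p+d)}$.*

(b) *Suppose $\eta_n(r)/\rho_n\to\infty$, which for fixed $D$ means $p<2m+d/2$. If $r=1$, or $r$ is even, or $r\to\infty$, then*
$$R_n(D)=\{1+o(1)\}\max_{a>0}\frac{v_m(a)}{P_r\{1+2v_p(a)/M\}}.$$

## 4. Discussion

**Remark 4.1:** Let $m\ge1$ and $p<2m+d/2$. Hall and Marron compared their diagonal-free estimator with the kernel plug-in estimator. Theorem 3.2 shows that $U(w_0)$, whose error is $O(\rho_n)$, has a strictly better worst-case rate than every nonnegative U-statistic of fixed degree.

On the other hand, $T_1$ is a kernel plug-in estimator multiplied by $n/(n-1)$, and it is asymptotically minimax in $\mathcal U_2$ and $\mathcal U_3$, including the constant. Its weight has the shape found by Donoho and Nussbaum (1990), but the cutoff is different:
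$$v_p(a)=\frac{M(2m+d)}{4(p-m)},\qquad \eta_n(1)=\frac{K_{w_1}(0)}n=\frac A2 .$$
Here $A$ is asymptotically the largest smoothing bias over $\mathcal F$. This gives a minimax form of the proposal of Jones and Sheather (1991): the diagonal should cancel exactly half of the worst smoothing bias.

**Remark 4.2:** If $m\ge1$, $d\le4m$ and $2m+d/4\le p<2m+d/2$, the least degree permitting nonnegative root-$n$ estimation is of order $n^{(4m+d-2p)/(8m+4d)}$. Univariate bandwidth selection uses $m=2$. There the sign constraint moves the threshold for fixed degree from $17/4$ to $9/2$, and between these values the degree must grow like $n^{(9-2p)/20}$.

**Remark 4.3:** For $m=0$ the rate is affected exactly when $d\ge5$ and $1<p<d^2/(2d+8)$. A positive kernel alone gives the usual rate $n^{-4/(d+4)}$, and keeping the whole diagonal gives $n^{-2p/(2p+d)}$. In this range the combination (2.1) is faster than both. For $d=8$, the root-$n$ threshold is $2$ without the sign constraint and $8/3$ with it, while the usual plug-in bound requires $p\ge4$.

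**Remark 4.4:** Truncating a rate-optimal estimator at zero preserves the rate $\rho_n$. The theorems therefore measure how far from a low-degree statistic any such repair must be. They do not cover general data-driven bandwidths. By Theorem 3.2(b), the loss for fixed degree occurs even near a fixed normal density in $\mathcal F$, where $\theta_m$ is bounded away from zero.

**Remark 4.5:** The proofs use several older ideas. Exchangeable laws are signed mixtures of product laws; see Kerns and Székely (2006). Reduction to a univariate polynomial is familiar from Nisan and Szegedy (1994), and Wu and Yang (2019) used Chebyshev polynomials for both estimators and lower bounds. Adding a nonnegative kernel to a positive definite one, as in (2.1), is the standard way to build a stable pair potential (Ruelle, 1969).

**Remark 4.6:** We have not found the constant, or the dependence on growing $D$, when $m=0$. For $m\ge1$, $p<2m+d/2$ and fixed odd $r\ge3$, the risk is only shown to lie asymptotically between $\eta_n(r)$ and $\eta_n(r-1)$.

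## Appendix

Positive constants $c$ and $C$ do not depend on $n$, $f$ or $T$. They depend on $D$ only when $D$ is fixed. We take $n$ large throughout.

**Preliminaries.** A polynomial of degree at most $r$ that is bounded by one on $[-1,1]$ is bounded by $|P_r|$ on the rest of the real line. We call this the *extremal property*. With $y_j=\sin^2\{(2j-1)\pi/(4r)\}$ we have, for $y\ge0$,
$$P_r(1+2y)=\cosh(2r\,\mathrm{arsinh}\sqrt y)=\prod_{j=1}^r(1+y/y_j),\qquad \sum_j y_j^{-1}=2r^2. \tag{A.1}$$
In particular $P_r(1+2y)\le e^{2r\sqrt y}$.

Put $y=v_p(a)/M$ in (2.2), so that $v_m(a)=cn^{-1}(ny)^\kappa$. The maximizer is the unique solution of $\sum_j y/(y+y_j)=\kappa$. Hence $\kappa/(2r^2)\le y\le\kappa y_1/(1-\kappa)$, so $y\asymp r^{-2}$. This proves (2.3), and shows that $v_m(a)\asymp\eta_n(r)$ and $a\le b$. Since $dv_m/dy=A$, the maximizer satisfies
$$\eta_n(r)P_r(1+2y)=v_m(a),\qquad 2\eta_n(r)P_r'(1+2y)=A. \tag{A.2}$$

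Suppose the smooth functions $\alpha_j$ are supported in $(0,1)^d$ and have uniformly bounded derivatives up to order $\lceil p\rceil$. If the cubes $x_j+h(0,1)^d$ are disjoint, then
$$\theta_p\Big(\sum_jc_j\alpha_j\{(\cdot-x_j)/h\}\Big)\le Ch^{d-2p}\sum_jc_j^2. \tag{A.3}$$
For integer orders this follows from disjointness, and Hölder's inequality gives the remaining orders.

Finally, $EU(w)=(2\pi)^{-d}\int w|\varphi|^2$. The variance formula for U-statistics, the bound $f\le M$ and Parseval's identity give
$$\mathrm{var}\,U(w)\le C\Big(n^{-1}\int w^2|\varphi|^2+n^{-2}\int w^2\Big). \tag{A.4}$$

**Proof of Lemma 3.1(a):** Write $\eta=\eta_n(r)$, and first suppose that $r$ is one or even.

*Nonnegativity.* The tangent to $P_r$ at $1+2y$ lies below $P_r$ on the whole line. For $r=1$ they coincide. For even $r$, the polynomial is convex to the right of its last minimum, where its value is $-1$. To the left of that point the tangent is at most $-1$, while $P_r\ge-1$. Thus by (A.2),
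$$\eta P_r(1-2S/A)\ge v_m(a)-Ay-S=n^{-1}K_{w_1}(0)-S.$$
Hence $T_r\ge V(w_1)\ge0$, with $T_1=V(w_1)$.

*Risk.* We have $b^{2m+d/2}/n=b^{-2(p-m)}\le\rho_n$ and $b^{2p}\le n$. If $0\le w\le w_0$, then $\int w^2|\varphi|^2\le C(1+b^{4m-2p})$, so the right side of (A.4) is $O(\rho_n^2)$. The bias of $U(w_0)$ is at most $Mb^{-2(p-m)}$. Hence $U(w_0)$ has root mean squared error $O(\rho_n)$. The last term in (2.4) is $O(\eta/n)$, so it remains to bound the Chebyshev term.

Since $0\le w_0-w_1\le a^{-2(p-m)}|\xi|^{2p}$, we have $0\le ES\le A$. By (A.2), $A\ge2r^2\eta$. Therefore (A.1) gives
$$|P_r(1-2S/A)|\le\exp\{(2|S-ES|/\eta)^{1/2}\}. \tag{A.5}$$

We use the following consequence of the exponential inequality of Giné, Latała and Zinn (2000); see also Houdré and Reynaud-Bouret (2003). If $G$ is bounded and symmetric, with $EG(X_1,z)=0$ for all $z$, then for $x\ge1$,
$$\Big|\sum_{i\ne j}G(X_i,X_j)\Big|\le Cx^2\Big[n\sup_z\{EG(X_1,z)^2\}^{1/2}+\|G\|_\infty\Big]$$
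outside an event of probability $Ce^{-x}$.

The kernel $K=K_{w_0-w_1}$ satisfies $\|K\|_2\le Cn\rho_n$, $\|K*f\|_\infty\le Cn\rho_n$ and $\|K\|_\infty\le Cn^2\rho_n$. Apply the displayed inequality to the degenerate part of $S$. Apply Bernstein's inequality to the linear part, whose variance is $O(\rho_n^2)$. The result is
$$\Pr(|S-ES|>Cx^2\rho_n)\le Ce^{-x},\qquad x\ge1.$$
By (A.5), $EP_r(1-2S/A)^2$ is bounded when $\eta\ge C_0\rho_n$, for a suitable $C_0$. It is at most $1+o(1)$ when $\eta/\rho_n\to\infty$. This proves the second assertion.

Now let $r$ be arbitrary. When $r=1$ the Chebyshev term is $\eta-S$, so $T_1$ always has error $O\{\rho_n+\eta_n(1)\}$. This suffices if $\eta_n(1)<C_0\rho_n$. Otherwise use $T_{r'}$, where $r'\le r$ is the largest integer that is one or even and satisfies $\eta_n(r')\ge C_0\rho_n$. By (2.3), $\eta_n(r')=O\{\rho_n+\eta_n(r)\}$. ∎

**Proof of Lemma 3.1(b):** We average $E_fT$ over random perturbations of amplitude $t$. The result is a polynomial in $t$, which we arrange to be nonnegative at the imaginary amplitude $t=\mathrm i$. The corresponding average of $\theta_m$ is negative there.

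Let $R<\infty$ be the maximal absolute bias of $T$, let $a$ be the maximizer in (2.2), and fix a small $\epsilon>0$. Constants may depend on $\epsilon$, except those implied by $O(\epsilon)$.

*Step 1: the perturbations.* Choose a smooth $\chi$ supported in $(0,1)^d$, with $0\le\chi\le1$ and $\int\chi^2\ge1-\epsilon$. Let $e_1,\dots,e_q$ be the orthonormal sines and cosines on the unit cube with frequencies $2\pi k$, where $k\in\mathbb Z^d$ and $0<|2\pi k|\le\Gamma$. Put
$$\psi_l=\chi\cdot\Big(e_l-\int\chi e_l\Big/\int\chi\Big),\qquad \psi=(\psi_1,\dots,\psi_q)^\top,\qquad\Sigma=\int\psi\psi^\top.$$
Then $\int\psi=0$. Also $\Sigma\le I$, because $\int\chi^2(e-\bar e)^2\le\int\chi(e-\bar e)^2\le\int e^2$ when $\bar e$ is the $\chi$-weighted mean of $e$. As $|k|\to\infty$ we have $\theta_s(\chi e^{2\pi\mathrm ik\cdot x})\sim|2\pi k|^{2s}\int\chi^2$. We may therefore fix $\Gamma$ so large that
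$$\sum_l\theta_s(\psi_l)=\{1+O(\epsilon)\}\,nv_s(\Gamma),\qquad s=m,p.$$

Let $\nu$ be the law of $q$ independent variables, each equal to zero with probability $\epsilon$, and otherwise distributed as $N(0,1-\epsilon)$ conditioned on a large symmetric interval. The interval can be chosen so that each variance is $1+O(\epsilon)$ and
$$\inf_{z\in\mathbb R^q}\int\exp(\mathrm i\omega\cdot z+\tfrac12\omega^\top\Sigma\omega)\,\nu(d\omega)>0. \tag{A.6}$$
Indeed, without conditioning the integral is $\epsilon^q$ plus Fourier transforms of integrable centred Gaussian functions, which are positive. The effect of conditioning tends to zero uniformly in $z$, by dominated convergence.

Put $h=\Gamma/a$, $\ell=\lceil Bn^{1/(2m+d)}\rceil$, $L=\ell h$ and $J=\ell^d$. Let $f_0=L^{-d}\phi(\cdot/L)$, where $\phi$ is a smooth compactly supported density equal to $1-\epsilon$ on $[0,1]^d$. For a large fixed $B$,
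$$\theta_m(f_0)=L^{-2m-d}\theta_m(\phi)\le\epsilon v_m(a). \tag{A.7}$$
As $v_m(a)\to0$, we have $L\to\infty$, so $\|f_0\|_\infty$ and $\theta_p(f_0)$ tend to zero.

Divide $[0,L]^d$ into $J$ cells $x_j+h[0,1]^d$. Under $f_0$ each has expected count $\lambda=(1-\epsilon)n/J\asymp n^{2m/(2m+d)}$. Put $\tau=\lambda^{-1/2}$. The assumption on $D$ says that $D=o(J)$ and $D=o(\sqrt\lambda)$.

For independent $\omega_j\sim\nu$, let
$$u=\tau f_0\sum_j\omega_j\cdot\psi\{(\cdot-x_j)/h\}.$$
By independence and scaling,
$$\beta_s:=E\theta_s(u)=\{1+O(\epsilon)\}\,n^{-1}h^{-d-2s}\sum_l\theta_s(\psi_l)=\{1+O(\epsilon)\}v_s(a),\qquad s=m,p. \tag{A.8}$$
Define $t_1>0$ by $t_1^2=(1-\epsilon)M/\beta_p$. Then $t_1\asymp r$ and $t_1\tau\to0$.

*Step 2: exceptional states.* Give each cell a state $\omega$, governed by the following finite measure $\pi$. The small constants $c_0$ and $\delta$ are chosen below.

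- Ordinary states $\omega\in\mathbb R^q$ have measure $\nu$, and perturbation $g_{t,\omega}=t\tau\,\omega\cdot\psi$.
- Exceptional states $(\pm,k,l)$, for $1\le k,l\le q$, have mass $\exp\{-c_0\sqrt\lambda(\pm\Sigma_{kl}+\delta)\}$, and perturbation $g_{t,\omega}=\pm c_0\tau\psi_k\psi_l$.

For a configuration $\boldsymbol\omega=(\omega_1,\dots,\omega_J)$ and complex $t$, put
$$f_{t,\boldsymbol\omega}=f_0\Big[1+\sum_jg_{t,\omega_j}\{(\cdot-x_j)/h\}\Big],\qquad Q(t)=\int\Big(\int Tf_{t,\boldsymbol\omega}^{\otimes n}\Big)\pi^{\otimes J}(d\boldsymbol\omega).$$
The mass $\mu_{\boldsymbol\omega}=\int f_{t,\boldsymbol\omega}=1+O(\tau)$ does not depend on $t$. The inner integral equals $\mu_{\boldsymbol\omega}^{\,n-D}\int Hf_{t,\boldsymbol\omega}^{\otimes D}$, so $Q$ is a polynomial of degree at most $D$. It is even, because $\nu$ is symmetric.

By (A.3) we can fix $c_0$ so small that $f_{t,\boldsymbol\omega}/\mu_{\boldsymbol\omega}\in\mathcal F$ for all configurations and all real $|t|\le c_0t_1$.

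*Step 3: $Q(\mathrm i)\ge0$.* We have $Q(\mathrm i)=E_{f_0}(T\prod_jW_j)$, where
$$W_j=\int\prod_z\{1+g_{\mathrm i,\omega}(z)\}\,\pi(d\omega)$$
and $z$ runs over the observations in cell $j$, rescaled to the unit cube. Each $W_j$ is real by symmetry. As $T\ge0$, it suffices to show that $W_j\ge0$ for every sample.

Put $Z=\tau\sum_z\psi(z)$, $\hat\Sigma=\tau^2\sum_z\psi(z)\psi(z)^\top$ and $\Delta=\max_{k,l}|\hat\Sigma_{kl}-\Sigma_{kl}|$. Expanding the logarithm gives, uniformly on the support of $\nu$,
$$\prod_z\{1+\mathrm i\tau\omega\cdot\psi(z)\}=\exp\big[\mathrm i\omega\cdot Z+\tfrac12\omega^\top\hat\Sigma\omega+O\{\tau(1+\Delta)\}\big].$$
By (A.6) we can fix $\delta$ so small that the ordinary states make a positive contribution whenever $\Delta\le2\delta$.

If $\Delta>2\delta$, their contribution has modulus at most $e^{C(1+\Delta)}$. The exceptional state whose indices and sign attain $\Delta$ contributes at least
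$$\exp\{c_0\sqrt\lambda(\Delta-\delta)-C(1+\Delta)\}.$$
For large $n$ this is the greater quantity, uniformly in $\Delta>2\delta$. All exceptional contributions are positive, so $W_j\ge0$ in both cases.

*Step 4: real amplitudes.* Let $|t|\le t_1$. By the extremal property, applied from $[-c_0t_1,c_0t_1]$, the mean of $T$ under $f_{t,\boldsymbol\omega}/\mu_{\boldsymbol\omega}$ is at most $C^D(R+2M)$.

Each exceptional state adds $\pm c_0\sqrt\lambda\,\Sigma_{kl}$ to $n(\mu_{\boldsymbol\omega}-1)$, and $\mu^n\le e^{n(\mu-1)}$. So the configurations containing an exceptional state contribute to $Q(t)$ at most
$$C^D(R+2M)\big\{(1+2q^2e^{-c_0\delta\sqrt\lambda})^J-1\big\}=(R+1)\,o(n^{-1}).$$

For the other configurations $f_{t,\boldsymbol\omega}=f_0+tu$. Since $f_0$ is constant on the cells, $\theta_m(f_0+tu)=\theta_m(f_0)+t^2\theta_m(u)$. The absolute bias of $T$ at this density is at most $C^DR$, again by the extremal property. It is at most $R$ if $\theta_p(u)\le(1+\epsilon)\beta_p$, for then $f_0+tu\in\mathcal F$.

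Now $\theta_p(u)$ is a quadratic form in $qJ$ independent, bounded, centred variables. By (A.3), its matrix $\Lambda$ has operator norm $\|\Lambda\|\le C\beta_p/J$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $x$ from the mean by $2\exp\{-c\min(x^2/\|\Lambda\|_{\rm HS}^2,\,x/\|\Lambda\|)\}$. For $x=\epsilon\beta_p$ this is at most $2e^{-cJ}$. As $D=o(J)$, we conclude that
$$\sup_{|t|\le t_1}|Q(t)-\theta_m(f_0)-t^2\beta_m|\le\{1+o(1)\}R+o(n^{-1}).$$

*Step 5: extrapolation.* The expression inside the modulus is a polynomial in $t^2$ of degree at most $r$. Apply the extremal property at $t^2=-1$, and use Step 3, to get
$$\beta_m-\theta_m(f_0)\le\big[\{1+o(1)\}R+o(n^{-1})\big]P_r(1+2/t_1^2).$$
By (A.7) and (A.8), the left side is $\{1+O(\epsilon)\}v_m(a)$. Also $t_1^{-2}=\{1+O(\epsilon)\}y$, where $y=v_p(a)/M\asymp r^{-2}$. By (A.1), the logarithmic derivative of $P_r(1+2y)$ in $y$ is at most $2r^2$. Hence $P_r(1+2/t_1^2)=\{1+O(\epsilon)\}P_r(1+2y)$.

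Since $\eta_n(r)\ge c/n$, it follows that $R\ge\{1-O(\epsilon)-o(1)\}\eta_n(r)$. Let $\epsilon\to0$. ∎

**Proof of Lemma 3.1(c):** By (A.4), $\mathrm{var}\,T_0\le C\{n^{-1}+n^{-2}(h^{-d}+a^d)\}$. The absolute bias is at most
$$M\sup_{|\xi|>a}\frac{\min(1,h^2|\xi|^2)}{|\xi|^{2p}}+C\,\frac{h^2a^{d+2}}n .$$
If $p<1$, take $a=0$ and $h=n^{-2/(4p+d)}$, as Giné and Nickl (2008) do for $d=1$. The error is $O(\rho_n)$.

If $p\ge1$, take $a=n^{1/(2p+d)}$ and $h=a^{-(2d+4)/(d+4)}\le1/a$. The assertion follows from
$$h^2a^{2-2p}=h^2a^{d+2}/n=h^{-d/2}/n=n^{-\gamma}.\qquad∎$$

**Proof of Lemma 3.1(d):** We evaluate $T$ on pairs of points that repel one another. Their joint density is close in $L^2$ to a smooth function that is negative on the diagonal. The bias of $T$ controls the smooth part, and its variance controls the remainder.

Let $\mathcal G=(1-\epsilon)f_*+\epsilon\mathcal F$, and let $R$ be $n^{-1}$ plus the maximal root mean squared error of $T$ on $\mathcal G$.

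*Step 1: polarization.* Let $B$ be a symmetric $s$-linear form on the span of $\mathcal F$, with $s\le D$. For any neighbourhood $\mathcal G'$ with parameter $\epsilon'$,
$$\sup_{f_1,\dots,f_s\in\mathcal F}|B(f_1,\dots,f_s)|\le C(D,\epsilon')\sup_{f\in\mathcal G'}|B(f,\dots,f)|. \tag{A.9}$$
Indeed, the extremal property along segments from the centre of $\mathcal G'$ bounds $B(f,\dots,f)$ on all of $\mathcal F$. Then use convexity of $\mathcal F$ and the identity
$$s!\,B(f_1,\dots,f_s)=\sum_{I\subset\{1,\dots,s\}}(-1)^{s-|I|}B(f_I,\dots,f_I),\qquad f_I=\sum_{i\in I}f_i.$$

*Step 2: the pairs.* Put $h=1/\lceil n^{1/(2p+d)}\rceil$ and $\delta=h^{d/(d+4)}$. Fix a smooth density $\phi$ supported in $(0,1)^d$, and define
$$g^0(x,y)=c_\delta\phi(x)\phi(y)(|x-y|^2-\delta^2),\qquad g=\max(g^0,0),\qquad e=g-g^0,$$
where $c_\delta$ makes $g$ a density. Then $c_\delta$ has a positive limit, $\iint g^0\to1$, and
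$$\int g^0(x,x)\,dx\le-c\delta^2,\qquad\|e\|_2\le C\delta^{2+d/2}. \tag{A.10}$$

Call a function a *profile* if it is $\phi$ times a smooth function whose derivatives of each order are bounded on the unit cube, uniformly in $n$. Expanding $|x-y|^2$ shows that $g^0$ is a sum of at most $d+3$ tensor products of profiles. The marginal of $g$, namely $\bar g=c_\delta\phi\cdot\{\phi*(|\cdot|^2-\delta^2)_+\}$, is also a profile.

Pack $n$ cells of side $h$ into $\lceil nh^d\rceil\le Cnh^d$ unit cubes. A subscript $j$ denotes a function transported to cell $j$ with its integral preserved. Independently in each cell, draw a pair of points with density $g_j$.

The U-statistic with kernel $H$ on these $2n$ points is the average of $T$ over subsamples of size $n$, so it is nonnegative. Taking expectations gives
$$0\le\sum_{0\le k\le D/2}\pi_k\int HG_k. \tag{A.11}$$
Here $\pi_k\asymp n^{-k}$ is the probability that $D$ points drawn without replacement include exactly $k$ complete pairs. The function $G_k$ is the average, over distinct indices, of
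$$g_{j_1}\otimes\dots\otimes g_{j_k}\otimes\bar g_{j_{k+1}}\otimes\dots\otimes\bar g_{j_{D-k}}.$$
Let $G_k^0$ be the same average with $g^0$ in place of $g$, and with $\bar g$ unchanged.

*Step 3: reduction to products.* Colour the cells independently and uniformly with $D-k$ colours, and let $I_i$ be the set of cells of colour $i$. Then $\pi_kG_k$ is a bounded multiple of the expectation of
$$\bigotimes_{i\le k}\Big(n^{-2}\sum_{j\in I_i}g_j\Big)\otimes\bigotimes_{k<i\le D-k}\Big(n^{-1}\sum_{j\in I_i}\bar g_j\Big).$$
Substitute $g=g^0+e$ and expand. For profiles $\alpha,\alpha'$ and independent symmetric signs $\sigma_j$,
$$n^{-2}\sum_{j\in I}\alpha_j\otimes\alpha_j'=E\Big\{\Big(n^{-1}\sum_{j\in I}\sigma_j\alpha_j\Big)\otimes\Big(n^{-1}\sum_{j\in I}\sigma_j\alpha'_j\Big)\Big\}.$$
Thus $\pi_kG_k$ is a linear combination, with coefficients of bounded absolute sum, of tensor products of factors of two kinds:
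$$F=n^{-1}\sum_{j\in I}\pm\alpha_j,\qquad \mathcal E=n^{-2}\sum_{j\in I}e_j.$$
The products containing no factor $\mathcal E$ make up $\pi_kG_k^0$.

Each $F$ is in turn a linear combination of members of $\mathcal F$, with coefficients of bounded absolute sum. To see this, write $F=(F+F^*)-F^*$, where $F^*=Cn^{-1}\sum_j\phi_j\ge|F|$. Let $u\ge0$ be either of the two terms. Then $\int u$, $\|u\|_\infty$ and $\theta_p(u)$ are bounded, the last by (A.3) and $nh^{2p+d}\asymp1$. Fix a normal density $f_0$ with $\|f_0\|_\infty<M$ and $\theta_p(f_0)<M$. For a small fixed $c$, the density $cu+(1-c\int u)f_0$ lies in $\mathcal F$, which proves the claim.

*Step 4: the smooth terms.* Define
$$\Theta(f_1\otimes\dots\otimes f_D)=\binom D2^{-1}\sum_{i<j}\Big(\int f_if_j\Big)\prod_{l\ne i,j}\int f_l ,$$
and extend it linearly. The bias of $T$ at $f$ is $\int Hf^{\otimes D}-\Theta(f^{\otimes D})$. So (A.9) and Step 3 give
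$$\pi_k\Big|\int HG_k^0-\Theta(G_k^0)\Big|\le CR.$$
Distinct cells are disjoint, so
$$\Theta(G_k^0)=k\binom D2^{-1}\Big(\iint g^0\Big)^{k-1}h^{-d}\int g^0(x,x)\,dx\le0.$$
Keeping only the negative term with $k=1$, we obtain from (A.10)
$$\sum_k\pi_k\int HG_k^0\le CR-\frac{c\delta^2}{nh^d}. \tag{A.12}$$

*Step 5: the remaining terms.* Consider a product with $l\ge1$ factors $\mathcal E_1,\dots,\mathcal E_l$. For $f\in\mathcal G$, let $H^f$ be the function of $2l$ arguments obtained by integrating the other arguments of $H$ against $f$. Hoeffding's (1948) variance formula gives $\mathrm{var}_fT\ge cn^{-2l}\,\mathrm{var}_fH^f$. Since $|E_fH^f|\le R+M$ and $R\ge1/n$,
$$\|H^f\|_{L^2(f^{\otimes2l})}\le Cn^lR.$$

Let $\mathcal E^Q$ denote the restriction of $\mathcal E$ to $Q\times Q$, where $Q$ is one of the unit cubes of Step 2. Given such cubes $Q_1,\dots,Q_l$, an average $\tilde f\in\mathcal F$ of $l$ translates of $f_0$ is at least $c$ on their union. Every density in
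$$\mathcal G'=(1-\epsilon)f_*+\tfrac\epsilon2\tilde f+\tfrac\epsilon2\mathcal F\subset\mathcal G$$
is therefore bounded below there. By the Cauchy–Schwarz inequality, for $f\in\mathcal G'$,
$$\Big|\int H\cdot\big(\mathcal E_1^{Q_1}\otimes\dots\otimes\mathcal E_l^{Q_l}\otimes f^{\otimes(D-2l)}\big)\Big|\le CR\prod_{i=1}^l\big(n\|\mathcal E_i^{Q_i}\|_2\big).$$
The set $\mathcal G'$ is a neighbourhood with parameter $\epsilon/2$. By (A.9) and Step 3, the same bound holds with the copies of $f$ replaced by arbitrary factors $F$.

Now sum over the cubes. Each contains at most $h^{-d}$ cells, and $\|e_j\|_2=h^{-d}\|e\|_2$. By (A.10) and the choice of $\delta$,
$$n\sum_Q\|\mathcal E^Q\|_2\le Cn\cdot nh^d\cdot n^{-2}h^{-3d/2}\delta^{2+d/2}=Ch^{-d/2}\delta^{(d+4)/2}=C.$$
Hence $\pi_k|\int H(G_k-G_k^0)|\le CR$. Combining this with (A.11) and (A.12) gives
$$R\ge c\delta^2/(nh^d)\asymp n^{-\gamma}.$$
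Since $\gamma<1$, the term $n^{-1}$ in the definition of $R$ is negligible. ∎

**Proof of Theorems 3.2 and 3.3:** We first recall the standard argument that every estimator has maximal error at least $c\rho_n$. Two normal densities in $\mathcal F$, with variances $v$ and $v(1+n^{-1/2})$, give the term $n^{-1/2}$.

For the other term, fix a smooth density $f_0$ that is a positive constant on the unit cube and has $\|f_0\|_\infty<M$ and $\theta_p(f_0)<M$. In each subcube of side $h\asymp n^{-2/(4p+d)}$, add a smooth bump of integral zero and height $ch^p$, with an independent random sign. These densities lie in $\mathcal F$ by (A.3), and $\theta_m$ increases by an amount of order $h^{2(p-m)}$. The likelihood ratio of their mixture has second moment at most $\exp(Cn^2h^{4p+d})=O(1)$ under $f_0$. This gives the second term.

Theorem 3.2(a) now follows from Lemma 3.1 and (2.3). For $m=0$, part (b) is Lemma 3.1(d). For $m\ge1$, the bias is a polynomial of degree at most $D$ along each segment from $f_*$. By the extremal property, its maximum modulus on $\mathcal F$ is at most a constant times its maximum modulus on the neighbourhood. Part (b) then follows from Lemma 3.1(b).

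For Theorem 3.3(a), the upper bound is Lemma 3.1(a). For the lower bound we may pass to a subsequence on which $\eta_n(r)/\rho_n$ is bounded or tends to infinity. In the first case the bound $c\rho_n$ suffices. In the second, (2.3) gives $(n/D^2)^\kappa n^{-(4m+d)/(4p+d)}\to\infty$. Since $(2p+d)/(4p+d)\ge1/2$, it follows that
$$D=o\big(n^{d/\{4(2m+d)\}}\big).$$
Under either hypothesis of the theorem, Lemma 3.1(b) therefore applies, and $R_n(D)\ge\{1-o(1)\}\eta_n(r)$.

This also proves the lower bound in part (b). The upper bound is Lemma 3.1(a) when $r$ is one or even. For odd $r\to\infty$ use $T_{r-1}$. By (A.1), $P_r(1+2y)/P_{r-1}(1+2y)$ lies between $1$ and $e^{2\sqrt y}$, and the maximizers have $y=O(r^{-2})$. Hence $\eta_n(r-1)\sim\eta_n(r)$. ∎
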